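\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}

\title{Optimized Schwarz methods for many-grain composites with thermal contact resistance: contrast-independent sweeps and an odd-cycle obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two subdomains, a large heterogeneity contrast is known to accelerate the optimized Schwarz method (OSM). We study the effect of contrast on steady linear heat conduction in composites made of any number of Lipschitz grains, with cross points, floating grains and thermal contact resistance. Suppose that each contact resists heat at least as much as a layer of fixed thickness $\ell$ of the poorer adjacent conductor. From a spanning tree of the contact graph we construct constant Robin parameters and an ordering for which the double-sweep OSM converges at a rate bounded independently of the conductivities, the resistances and the mesh. No coarse space and no monotonicity of the coefficients are needed. For $m$ contacts, conjugate gradients in exact arithmetic need $O(m^{1/3}\log^2 m)$ double sweeps per digit, if the grains are shape regular and the ratio of their size to $\ell$ is bounded. The stationary parallel OSM behaves differently. For two-phase composites with contrast $\lambda$ and the harmonic-mean contact law, we optimize over all bounded nonnegative Robin coefficients, which may be two-sided and variable in space. The optimal convergence factor stays away from $1$ if and only if no floating cluster of good conductors contains an odd cycle. Otherwise it is $1-\Theta(\lambda^{-1/2})$.
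\end{abstract}

\section{Introduction}
Polycrystals, sintered powders and particle-filled materials consist of many grains in imperfect contact. The temperature jumps across each contact in proportion to the heat flux, and the factor is the thermal contact resistance (TCR). For rough solids pressed together, the contact conductance is proportional to the harmonic mean of the two conductivities \cite{CMY}, so the contacts inherit the contrast of the materials. A group of good conductors that touch one another, but are surrounded by poor ones, then has an almost free common temperature. This makes the global problem ill-conditioned.

Non-overlapping Schwarz methods suit such problems because each grain can be solved separately. They go back to Lions \cite{Lions}, who exchanged Robin data between subdomains, and tuning the Robin parameters gives the optimized Schwarz method (OSM) \cite{Gander}. Gander and Dubois \cite{GD} and Gander and Vanzan \cite{GV} showed by Fourier analysis that, for two subdomains, a larger coefficient jump leads to faster convergence. Dubois and Lui \cite{DL} considered a general interface. Na and Xu \cite{NX} found a similar benefit for variants of the method, on two subdomains and for special many-subdomain coefficient patterns. Zhang, Zhang, Wang and Xu \cite{ZZWX} recently introduced transmission conditions for interfaces with TCR. For two half-planes they proved that their scaled Robin condition gives asymptotically mesh-independent convergence, which improves with the contrast, the conductivities and the TCR. They suggested that the results extend to many subdomains.

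The main difficulty in such an extension comes from floating grains, which do not touch the Dirichlet boundary. With floating subdomains, independence of the contrast is normally obtained from a coarse space \cite{MB,GenEO}. Without one, floating clusters of good conductors produce small eigenvalues, and the standard Krylov bounds grow with the logarithm of the contrast \cite{GH}. This raises the question of whether Robin transmission conditions alone can remove the effect of arbitrary contrast in an arbitrary composite. We answer it for the transmission conditions of \cite{ZZWX} and linear conduction without a reaction term.

1. For the double-sweep OSM the answer is yes, provided that the resistances satisfy $R_{ij}\ge\ell/\min\{\kappa_i,\kappa_j\}$ for a fixed length $\ell$. Explicit constant parameters give a convergence bound that depends only on $\ell$ and the geometry (Theorem \ref{thm:sweep} and Corollary \ref{cor:robust}).

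2. Under the same assumption, conjugate gradients in exact arithmetic need $O(m^{1/3}\log^2m)$ double sweeps per digit, where $m$ is the number of contacts. The constant depends only on $H/\ell$, where $H$ measures the size of the grains (Theorem \ref{thm:cg}). In a cubic array of grains, a parallel method needs order $m^{1/3}$ iterations just to carry information across the sample, even without contrast.

3. For the stationary parallel OSM the answer depends on the contact graph. In a two-phase composite with contrast $\lambda$ and the harmonic-mean law, contrast-independent convergence is possible exactly when all floating clusters of good conductors are bipartite. Otherwise the best convergence factor over all bounded nonnegative Robin coefficients is $1-\Theta(\lambda^{-1/2})$ (Theorem \ref{thm:parallel}). Three mutually touching particles in a matrix already cause this slowdown.

Several ingredients come from elsewhere. Preconditioning by a spanning tree is due to Vaidya; see \cite{Support,BH}. Trees of low stretch were constructed in \cite{AKPW,AN}, and flux corrections along their cycles are used in \cite{KOSZ}. The exponent $1/3$ comes from a trace argument of Spielman and Woo \cite{SW}. Our sweep reproduces constants, as modified incomplete factorizations do \cite{DKR}. The new point is that a tree preconditioner can be realized, for the differential equation and on all frequencies at once, by Robin solves on single grains. The role of the adjacency graph was noticed by Nier \cite{Nier}, who obtained finite termination with exact nonlocal conditions when it has no cycles. The square-root estimate in Lemma \ref{lem:young} uses Young's relaxation parameter \cite{Young} and has counterparts for message passing on graphs \cite{FB,RT}. To our knowledge, the odd-cycle criterion is new.

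Section 2 describes the model and the two algorithms. Section 3 constructs the transmission condition for the double sweep and proves its convergence. Section 4 treats the optimization problem for the parallel algorithm, and Section 5 concludes.

\section{Model problem and algorithm}
\subsection{Model problem}
Let a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, be divided into $N\ge 2$ disjoint connected Lipschitz domains $\Omega_i$, the \emph{grains}. A \emph{contact} $e=\{i,j\}$ is a pair for which $\Gamma_e=\Gamma_{ij}:=\partial\Omega_i\cap\partial\Omega_j$ has positive surface measure. There are $m$ contacts, and we assume that the graph they define is connected. Cross points are allowed. Given $\Gamma_D\subset\partial\Omega$, a grain is \emph{anchored} if its boundary meets $\Gamma_D$ in a set of positive measure, and \emph{floating} otherwise. At least one grain is anchored.

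Let $\kappa_i>0$ and $R_e=R_{ij}=R_{ji}>0$ be constants, let $f\in L^2(\Omega)$, and write $\phi_{ij}=\kappa_i\partial_{n_i}T_i$ on $\Gamma_{ij}$. The temperature solves
\begin{equation}\label{model}
\begin{aligned}
-\nabla\cdot(\kappa_i\nabla T_i)&=f&&\text{in }\Omega_i,\\
\phi_{ij}=-\phi_{ji},\qquad T_i-T_j&=R_{ij}\phi_{ji}&&\text{on }\Gamma_{ij},
\end{aligned}
\end{equation}
with $T=0$ on $\Gamma_D$ and zero flux on the rest of $\partial\Omega$. Let $V_i$ consist of the functions in $H^1(\Omega_i)$ that vanish on $\Gamma_D$, and let $V=\prod_iV_i$. Define
\[
a_i(v_i)=\int_{\Omega_i}\kappa_i|\nabla v_i|^2,\qquad a(v)=\sum_ia_i(v_i),\qquad
E(v)=a(v)+\sum_{e=\{i,j\}}\int_{\Gamma_e}\frac{(v_i-v_j)^2}{R_e}.
\]
We use the same letter for a quadratic form and its symmetric bilinear form. The form $E$ is coercive on $V$, and \eqref{model} means that $E(T,v)=\int_\Omega fv$ for all $v\in V$.

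The kernel $V_0$ of $a$ consists of the functions that are constant on each floating grain and zero on the anchored grains. Let $\Pi:V\to V_0$ take the mean on each floating grain. The \emph{Biot number} $B$ is the smallest constant such that
\begin{equation}\label{biot}
\sum_j\int_{\Gamma_{ij}}\frac{|v_i-(\Pi v)_i|^2}{R_{ij}}\le B\,a_i(v_i)\qquad\text{for all }i\text{ and }v\in V.
\end{equation}
Let $H$ be the smallest constant such that $\int_{\partial\Omega_i}|v_i-(\Pi v)_i|^2\le H\int_{\Omega_i}|\nabla v_i|^2$ for all $i$ and $v$. This length depends only on the geometry. It is comparable to the largest grain diameter if the grains and their Dirichlet parts are shape regular. If
\begin{equation}\label{assume}
R_{ij}\ge\frac{\ell}{\min\{\kappa_i,\kappa_j\}}
\end{equation}
for some length $\ell>0$, then $B\le H/\ell$, whatever the conductivities are. In particular, \eqref{assume} holds for the harmonic-mean law
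\begin{equation}\label{harmonic}
R_{ij}=\ell\Big(\frac1{\kappa_i}+\frac1{\kappa_j}\Big).
\end{equation}

\subsection{Optimized Schwarz method}
Robin coefficients $p_{ij}\in L^\infty(\Gamma_{ij})$ are \emph{admissible} if they are nonnegative and, for each floating grain $i$, some $p_{ij}$ is nonzero. We do not require $p_{ij}=p_{ji}$. The transmission condition of \cite{ZZWX} is
\begin{equation}\label{tc}
\phi_{ij}+p_{ij}T_i=h_{ij},\qquad h_{ij}:=(p_{ij}R_{ij}-1)\phi_{ji}+p_{ij}T_j\qquad\text{on }\Gamma_{ij}.
\end{equation}
To \emph{update} grain $i$, we form $h_{ij}$ from the data of its neighbors, find $T_i\in V_i$ such that
\[
a_i(T_i,v)+\sum_j\int_{\Gamma_{ij}}p_{ij}T_iv=\int_{\Omega_i}fv+\sum_j\int_{\Gamma_{ij}}h_{ij}v\qquad\text{for all }v\in V_i,
\]
and set $\phi_{ij}=h_{ij}-p_{ij}T_i$. All interface data stay in $L^2$ if they start there. We consider two algorithms.
\begin{itemize}
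\item The \emph{parallel OSM} updates all grains simultaneously, using the data of the previous iteration.
\item The \emph{double-sweep OSM} updates the grains in the order $N,\dots,1$ (the backward sweep) and then $1,\dots,N$ (the forward sweep), always using the latest data.
\end{itemize}
A double sweep costs as many grain solves as two parallel iterations.

\section{Tree-scaled Robin transmission condition}
\subsection{Choice of the ordering and the parameters}
Merge all anchored grains into one vertex of the contact graph, the \emph{ground}, and let $\cF$ be a spanning tree of the resulting multigraph. Each floating grain $i$ has exactly one tree contact that leads toward the ground. The grain $\pi(i)$ on the other side of it is the \emph{parent} of $i$. Number the grains so that the anchored ones come first and parents precede their children. On each contact, the grain with the larger number is the \emph{head} and the other is the \emph{tail}.

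Let $X=\prod_eL^2(\Gamma_e)$, with inner product $\langle\cdot,\cdot\rangle$, and put $\|r\|_w^2=\langle wr,r\rangle$ for a weight $w$. Let $D_+,D_-:V\to X$ be the traces from the heads and from the tails, and let $D=D_+-D_-$. We write $\|\cdot\|_{\rm tree}$ and $\|\cdot\|_{\rm off}$ for the parts of $\|\cdot\|_{1/R}$ that come from contacts in $\cF$ and outside $\cF$.

The jumps of a function $\psi\in V_0$ on the tree contacts can be arbitrary constants, and they determine its jumps on the other contacts. Call this linear map $Z$, and let $\sigma=\|Z\|^2$ in the norms just defined. Thus
\begin{equation}\label{sigma}
\|D\psi\|_{\rm off}^2\le\sigma\|D\psi\|_{\rm tree}^2\qquad\text{for all }\psi\in V_0 .
\end{equation}
Let $\omega_e=|\Gamma_e|/R_e$ be the conductance of $e$, and let $\cF_e$ be the tree path between the ends of $e$. In the natural orthonormal bases, the nonzero entries of $Z$ are $\pm(\omega_e/\omega_{e'})^{1/2}$ with $e'\in\cF_e$. Hence
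\begin{equation}\label{stretch}
\sigma\le S:=\operatorname{tr}ZZ^*=\sum_{e\notin\cF}\ \sum_{e'\in\cF_e}\frac{\omega_e}{\omega_{e'}}.
\end{equation}
The number $S$ is the total \emph{stretch} of the contacts outside the tree.

The \emph{tree-scaled Robin condition} is \eqref{tc} with the coefficient $0$ at every tail and the coefficient
\begin{equation}\label{param}
p_e=\begin{cases}\theta/R_e,&e\in\cF,\\ \theta\epsilon/R_e,&e\notin\cF,\end{cases}
\qquad\theta=\frac1{16(1+B)},\quad\epsilon=\frac1{100(1+\sigma)},
\end{equation}
at every head. These coefficients are admissible, since every floating grain is the head of a contact. Any upper bounds may be used in place of $B$ and $\sigma$, here and in the estimates below. We set
\[
\nu=\theta\epsilon=\frac1{1600(1+B)(1+\sigma)}.
\]

\subsection{Convergence analysis via energy estimates}
By linearity we may work with errors. At the end of a backward sweep, every tail has been updated after the corresponding head. The flux errors at the heads and tails are therefore $q$ and $-q$ for some $q\in X$, and the temperature error $v$ satisfies
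\begin{equation}\label{equil}
a(v,z)=\langle q,Dz\rangle\qquad\text{for all }z\in V.
\end{equation}
Let $\cQ=(DV_0)^\perp\subset X$. For $q\in\cQ$, equation \eqref{equil} determines $v$ modulo $V_0$, and the complementary energy
\[
J(q)=a(v)+\|q\|_R^2
\]
is the square of a Hilbert norm on $\cQ$. The next forward sweep depends only on $q$. Together with the following backward sweep, it defines a linear map $M:\cQ\to\cQ$.

For $r\in X$, define $u=u(r)\in V$ by
\begin{equation}\label{greedy}
a(u,z)+\langle p(r+Du),D_+z\rangle=0\qquad\text{for all }z\in V.
\end{equation}
This is a triangular system of well-posed grain problems. Put
\[
\cG(r)=a(u)+\|r+Du\|_p^2,\qquad
\cJ(r)=\min_{z\in V}\big\{a(z)+\|r+Dz\|_{1/R}^2\big\}.
\]
Both forms are unchanged when an element of $DV_0$ is added to $r$. The first is the cost of reducing the mismatch $r$ greedily, one grain at a time. The second is the cost of reducing it globally. The next lemma shows that their ratio governs the double sweep.

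\begin{lemma}[Energy identity]\label{lem:identity}
Associate with $q\in\cQ$ the residual $r=Rq+Dv$, where $v$ solves \eqref{equil}. This defines a bijection from $\cQ$ onto $X/DV_0$. For $q,\tilde q\in\cQ$ with residuals $r,\tilde r$,
\[
J(q,\tilde q)=\cJ(r,\tilde r),\qquad J(q-Mq,\tilde q)=\cG(r,\tilde r).
\]
\end{lemma}

\begin{proof}
By \eqref{equil}, $z=-v$ is a minimizer in the definition of $\cJ(r)$, so $\cJ(r)=J(q)$. Conversely, if $z$ is a minimizer for a given $r$, then $q=(r+Dz)/R$ and $v=-z$ satisfy \eqref{equil} and have the residual $r$. This proves the bijection and the first identity.

Let $v'$ be the temperature error after the forward sweep, and let $r'=Rq+Dv'$. By \eqref{tc}, this sweep has the fluxes $-q$ at the tails and $q-pr'$ at the heads. Subtracting \eqref{equil} from the grain equations shows that $u=v'-v$ solves \eqref{greedy}, with $r'=r+Du$.

In the backward sweep, each head sees the tail data $(v',-q)$. If $v''=v'+\eta$ is the new temperature error, then
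\[
Mq=q-p(r'+D_+\eta),
\]
and $(v'',Mq)$ satisfies \eqref{equil}. So does $(v-v'',q-Mq)$. Test the latter equation first with $\tilde v$ and then with $\tilde u$. This gives
\begin{align*}
J(q-Mq,\tilde q)&=\langle q-Mq,\tilde r\rangle
=\langle q-Mq,\tilde r'\rangle-a(v-v'',\tilde u)\\
&=\langle pr',\tilde r'\rangle+a(u,\tilde u)+\big\{\langle p\tilde r',D_+\eta\rangle+a(\tilde u,\eta)\big\}.
\end{align*}
The term in braces vanishes by \eqref{greedy}, and the rest is $\cG(r,\tilde r)$.
\end{proof}

We record two consequences of \eqref{biot}. If a weight satisfies $w\le t/R$, then for all $z\in V$ and $r\in X$,
\begin{equation}\label{poinc}
\begin{aligned}
\|D_-(z-\Pi z)\|_w^2&\le tB\,a(z),\\
\|r+D\Pi z\|_w^2&\le(1+2tB)\big(a(z)+\|r+Dz\|_w^2\big).
\end{aligned}
\end{equation}
The second inequality follows from $\|D(z-\Pi z)\|_w^2\le2tB\,a(z)$ and the Cauchy--Schwarz inequality.

\begin{lemma}[Cost of the forward sweep]\label{lem:cost}
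For the parameters \eqref{param} and all $r\in X$,
\[
\nu\cJ(r)\le\cG(r)\le6\min_{\psi\in V_0}\|r+D\psi\|_p^2\le\cJ(r).
\]
\end{lemma}

\begin{proof}
Since $p\ge\nu/R$ and $\nu\le1$, we have
\begin{equation}\label{lower}
a(u)+\|r+Du\|_{1/R}^2\le\cG(r)/\nu .
\end{equation}
This gives the first inequality. The third follows from $p\le\theta/R$, from \eqref{poinc} with $w=1/R$, and from $6\theta(1+2B)\le1$.

For the second inequality, note that \eqref{greedy} says that $z=u$ minimizes
\[
a(z)+\|r+D_+z-D_-u\|_p^2,
\]
where $D_-u$ is held fixed. The minimum is $\cG(r)$. Put $\psi=\Pi u$, and take the competitor $z\in V_0$ with $z_i=\psi_{\pi(i)}$ on each floating grain. By \eqref{poinc},
\begin{equation}\label{step1}
\cG(r)^{1/2}\le\|r\|_p+\big(\theta B\,\cG(r)\big)^{1/2}+\|D_+z-D_-\psi\|_p .
\end{equation}
The function $D_+z-D_-\psi=D\psi+D_+(z-\psi)$ vanishes on the tree contacts. To estimate it elsewhere, fix a floating grain $i$ and apply \eqref{sigma} to the indicator function of $i$ and its descendants. A contact with head $i$ has its tail outside this set, because descendants have larger numbers. Hence
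\[
\sum_{e\notin\cF\text{ with head }i}\omega_e\le\sigma\,\omega_{\{i,\pi(i)\}} .
\]
Multiplying by $|\psi_{\pi(i)}-\psi_i|^2$ and summing gives $\|D_+(z-\psi)\|_{\rm off}^2\le\sigma\|D\psi\|_{\rm tree}^2$. Together with \eqref{sigma} and \eqref{poinc}, this yields
\[
\|D_+z-D_-\psi\|_p\le2\sqrt{\epsilon\sigma}\,\|D\psi\|_p
\le2\sqrt{\epsilon\sigma}\Big(\|r\|_p+\big((1+2\theta B)\cG(r)\big)^{1/2}\Big).
\]
Inserting this into \eqref{step1}, we obtain
\begin{equation}\label{key}
\Big(1-\sqrt{\theta B}-2\sqrt{\epsilon\sigma(1+2\theta B)}\Big)\cG(r)^{1/2}\le\big(1+2\sqrt{\epsilon\sigma}\big)\|r\|_p .
\end{equation}
Since $\theta B\le1/16$ and $\epsilon\sigma\le1/100$, the factor on the left is at least $1/2$ and the factor on the right is at most $6/5$. Thus $\cG(r)\le6\|r\|_p^2$. Finally, replace $r$ by any other element of $r+DV_0$.
\end{proof}

We can now prove the convergence theorem. Let $q^n$ be the flux error after the $n$th backward sweep, and let $T^n$ be the temperature after the $n$th forward sweep.

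\begin{theorem}[Convergence of tree-scaled Robin]\label{thm:sweep}
Consider the double-sweep OSM for \eqref{model} with any spanning tree $\cF$, the ordering above and the parameters \eqref{param}. The operator $M$ is self-adjoint with respect to $J$, and its spectrum lies in $[0,1-\nu]$. For any initial data,
\[
J(q^{n+1})^{1/2}\le(1-\nu)J(q^n)^{1/2},\qquad E(T^n-T)\le\frac4\nu J(q^n).
\]
If the initial data are zero, then
\begin{equation}\label{relative}
E(T^n-T)^{1/2}\le\frac2\nu(1-\nu)^{n-1}E(T)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
The statements on $M$ and on $q^{n+1}=Mq^n$ follow from Lemmas \ref{lem:identity} and \ref{lem:cost}. In the notation of Lemma \ref{lem:identity} with $q=q^n$, we have $T^n-T=v'$ and
\[
(v',Dv')=(u,r')+(v,-Rq).
\]
The triangle inequality, \eqref{lower} and $\cG\le\cJ$ give $E(v')^{1/2}\le(\nu^{-1/2}+1)J(q)^{1/2}$. This proves the temperature estimate.

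From zero data, the first backward sweep produces a temperature $U$ with the flux $-pD_+U$ at the heads. The exact flux there is $-DT/R$. Hence $v=U-T$ and $q^1=DT/R-pD_+U$. By \eqref{equil}, then \eqref{greedy} with $z=U$, and then \eqref{lower},
\[
J(q^1)=\langle q^1,r'\rangle-a(v,u)=\langle DT/R,r'\rangle+a(T,u)\le E(T)^{1/2}\big(J(q^1)/\nu\big)^{1/2}.
\]
So $J(q^1)\le E(T)/\nu$, and \eqref{relative} follows.
\end{proof}

It remains to choose the tree. For a spanning tree of maximal conductance, every term in \eqref{stretch} is at most $1$, so $S\le mN$. A better bound follows from a theorem of Abraham and Neiman \cite{AN}: \emph{a connected graph with $n\ge3$ vertices, $m'$ edges and arbitrary positive edge lengths has a spanning tree for which the sum, over all edges, of the tree distance between the ends divided by the length of the edge is $O(m'\log n\log\log n)$.} Their construction takes nearly linear time.

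\begin{corollary}[Independence of the contrast]\label{cor:robust}
There is an absolute constant $C$ such that every composite has a spanning tree with $S\le Cm\log^2(2m)$. If \eqref{assume} holds, then for this tree Theorem \ref{thm:sweep} holds with
\[
\frac1\nu\le C\Big(1+\frac H\ell\Big)m\log^2(2m),
\]
independently of the conductivities and the resistances.
\end{corollary}

\begin{proof}
Give each contact the length $1/\omega_e$, and join a new vertex to each anchored grain by an edge of length $t$. This graph has $N+1\le m+2$ vertices and at most $2m+1$ edges. For sufficiently small $t$, a tree satisfying the quoted bound must contain all the new edges. Contracting them gives $\cF$ and does not increase any tree distance. Now use $\sigma\le S$ and $B\le H/\ell$.
\end{proof}

\subsection{Krylov acceleration}
Since $I-M$ is positive definite with respect to $J$, the iteration can be accelerated by conjugate gradients (CG) in this inner product. Each step costs one double sweep. The inner products need no further grain solves, because a backward sweep supplies $v$ together with $q$. A final forward sweep gives the temperature, with the error bound in Theorem \ref{thm:sweep}.

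\begin{theorem}[Number of accelerated sweeps]\label{thm:cg}
In exact arithmetic, CG with the parameters \eqref{param} reduces $J^{1/2}$ by a factor $tol\in(0,1)$ in at most
\[
C(1+B)(1+S)^{1/3}\log(2+B+S)\log(2/tol)
\]
steps, where $C$ is an absolute constant. Under \eqref{assume}, and for the tree of Corollary \ref{cor:robust}, this is at most $C'm^{1/3}\log^2(2m)\log(2/tol)$, where $C'$ depends only on $H/\ell$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:identity}, $I-M$ is unitarily equivalent to the operator of the form $\cG$ on $(X/DV_0,\cJ)$. Each class has a unique representative with mean zero on every tree contact. Hence $X/DV_0=X_+\oplus X_{\rm off}$, where $X_+$ consists of such functions supported on the tree contacts, and $X_{\rm off}$ of all functions supported on the other contacts.

A function $r\in X_+$ is orthogonal to the constants on every contact. So \eqref{poinc} gives
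\[
\cG(r)\ge\frac{\|r\|_p^2}{1+2\theta B}\ge\frac\theta2\cJ(r)\qquad(r\in X_+).
\]
For $r\in X_{\rm off}$, we have $\min_{\psi}\|r+D\psi\|_{1/R}^2=\langle(I+ZZ^*)^{-1}r,r/R\rangle$. Put $L=(1+S)^{2/3}$. By \eqref{stretch}, the number $k$ of eigenvalues of $ZZ^*$ larger than $L$ is at most $(1+S)^{1/3}$. Let $X_-$ be the orthogonal complement of their eigenvectors in $(X_{\rm off},\|\cdot\|_{\rm off})$. By Lemma \ref{lem:cost} and \eqref{poinc},
\[
\cG(r)\le6\theta\epsilon\|r\|_{1/R}^2\le6\theta\epsilon(1+L)(1+2B)\cJ(r)\le\alpha\cJ(r)\qquad(r\in X_-),
\]
where $\alpha=\epsilon(1+L)$.

If $\alpha<t<\theta/2$ and $r_\pm\in X_\pm$, then
\[
(\cG-t\cJ)(r_++r_-,r_+-r_-)\ge\min\{\theta/2-t,\,t-\alpha\}\big(\cJ(r_+)+\cJ(r_-)\big).
\]
Thus the compression of $I-M$ to $X_+\oplus X_-$ has no spectrum in $(\alpha,\theta/2)$. This subspace is closed and has codimension $k$. The compression, extended by zero, therefore differs from $I-M$ by a self-adjoint operator of rank at most $2k$. It follows that the spectrum of $I-M$ lies in $[\nu,\alpha]\cup[\theta/2,1]$, except for at most $2k$ eigenvalues $t_j\in(\alpha,\theta/2)$. If $\alpha\ge\theta/2$, this holds trivially.

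We finish with the usual polynomial argument \cite{AL,SW}. Take the Chebyshev polynomial for $[\nu,\alpha]$, normalized to $1$ at $0$, of the least degree for which its modulus is at most $tol$ there. Multiply it by $\prod_j(1-t/t_j)$ and call the result $P$. Then $|P|\le tol$ on $[\nu,\alpha]$, $P(t_j)=0$, and
\[
\deg P\le C(1+B)^{1/2}(1+S)^{1/3}\log(2/tol).
\]
All roots of $P$ are at least $\nu$, so $|P|\le\nu^{-\deg P}$ on $[0,1]$. Now multiply by the normalized Chebyshev polynomial for $[\theta/2,1]$ of degree $O\big(\theta^{-1/2}(\deg P\,\log(1/\nu)+\log(2/tol))\big)$, chosen to have modulus at most $tol\cdot\nu^{\deg P}$ on that interval. Its modulus is at most $1$ on $[0,1]$. The product equals $1$ at $0$ and has modulus at most $tol$ on the spectrum. The optimality of CG completes the proof.
\end{proof}

\begin{remark}[Mesh independence]
The proofs in this section remain valid if each $V_i$ is replaced by a finite element subspace that contains the constants when the grain is floating. Inequality \eqref{biot} is inherited, so all bounds hold with the same constants, with $T$ now the Galerkin solution. The meshes need not match, provided that the interface data are kept in the sum of the two trace spaces.
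\end{remark}

\begin{remark}[When heterogeneity and TCR help]
If the merged contact graph is a tree, as for a stack of layers cooled at one end and otherwise insulated, then $\sigma=0$ and the rate depends only on $B$. In general, $\sigma$ is small when the other contacts are sufficiently weak compared with their tree paths. Inequality \eqref{key} also holds for $\theta=\epsilon=1$. For this choice it gives $\cJ\le\cG\le(1+O(\sqrt B+\sqrt\sigma))\cJ$ as $B,\sigma\to0$, so the convergence factor is $O(\sqrt B+\sqrt\sigma)$. The almost immediate convergence found in \cite{ZZWX} for large TCR or large conductivities therefore persists for many grains when the contact network is dominated by a tree.
\end{remark}

\section{Optimization of the parallel algorithm}
Let $\rho(p)$ be the spectral radius of one parallel iteration, acting on the errors in the data $(h_{ij})$ in $L^2$. We first derive a substitute for the Fourier convergence factor. We then use it to minimize $\rho(p)$ over all admissible coefficients, to the correct order in the contrast. In this section functions may be complex, and forms are extended bilinearly, without conjugation.

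\subsection{Convergence analysis via a family of bilinear forms}
On a given contact, label the two sides $1$ and $2$, and put
\[
\theta_1=p_{12}R,\qquad\theta_2=p_{21}R,\qquad\gamma=\theta_1+\theta_2-\theta_1\theta_2,\qquad[v]=v_1-v_2 .
\]
We write $\int_\Gamma$ for the sum of the integrals over all contacts.

\begin{lemma}[Spectrum of the parallel iteration]\label{lem:pencil}
Let $p$ be admissible and $\rho_0=\|1-\gamma\|_\infty^{1/2}$. Then $\rho(p)\ge\rho_0$. A number $z$ with $|z|>\rho_0$ belongs to the spectrum if and only if the form
\begin{equation}\label{pencil}
Y_z(v,v)=a(v,v)+\int_\Gamma\frac{(z^2-1)(\theta_1v_1^2+\theta_2v_2^2)+\gamma(v_1^2+v_2^2-2zv_1v_2)}{R\,(z^2-1+\gamma)}
\end{equation}
has a nontrivial kernel in $V$.
\end{lemma}

\begin{proof}
Let $v$ solve the grain problems with data $h$ and $f=0$. By \eqref{tc}, the new datum on side $1$ is $(\theta_1-1)h_2+\gamma v_2/R$. The traces of $v$ depend compactly on $h$. The iteration is thus a compact perturbation of an operator whose square is multiplication by $1-\gamma$. Surface measure has no atoms, so the essential spectral radius is $\rho_0$, and the spectrum in $|z|>\rho_0$ consists of eigenvalues.

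For such $z$, the eigenvalue equations on the two sides are equivalent to
\[
Rh_1=\frac{\gamma\big(zv_2+(\theta_1-1)v_1\big)}{z^2-1+\gamma}
\]
and the same equation with the sides exchanged. Inserting these into the grain problems gives $Y_z(v,\cdot)=0$. Conversely, a nonzero $v$ in the kernel defines an eigenvector $h$ by this formula.
\end{proof}

For the standard Robin condition, \eqref{pencil} reduces to a quadratic equation like the one in the theory of overrelaxation. For real $v$, put $b(v)=\int_\Gamma(v_1^2+v_2^2)/R$ and $b_\times(v)=2\int_\Gamma v_1v_2/R$.

\begin{lemma}[Convergence of standard Robin]\label{lem:young}
Suppose that $0<\mu<1$ and $|b_\times|\le\mu(b+a/2)$ on real functions. Define $\beta$ by $\sqrt\beta=\mu/(1+\sqrt{1-\mu^2})$. Then the choice $p_{ij}=(1-\beta)/R_{ij}$ gives $\rho(p)\le\sqrt\beta$.
\end{lemma}

\begin{proof}
Here $\gamma=1-\beta^2$ and $\rho_0=\beta$. Let $v\ne0$ lie in the kernel of $Y_z$, with $|z|>\beta$. Write $a,b,b_\times$ for the values of the forms at $(v,\bar v)$. These numbers are real and satisfy the assumed inequality. The equation $Y_z(v,\bar v)=0$ reads
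\[
Q(z):=(z^2-\beta^2)a+(1-\beta)\big((z^2+\beta)b-(1+\beta)zb_\times\big)=0 .
\]
The leading coefficient of $Q$ is positive, and the product of its roots has modulus at most $\beta$. Nonreal roots therefore have modulus at most $\sqrt\beta$. Since $\mu=2\sqrt\beta/(1+\beta)$,
\[
Q(\pm\sqrt\beta)=2\beta(1-\beta)\big(b+a/2\mp b_\times/\mu\big)\ge0 .
\]
If one real root exceeded $\sqrt\beta$, the other would be at least $\sqrt\beta$, and their product would exceed $\beta$. Roots below $-\sqrt\beta$ are excluded in the same way.
\end{proof}

\subsection{Two-phase composites}
Fix the geometry, the length $\ell$, and a division of the grains into good and poor conductors. Let $\kappa_i=\lambda\ge1$ on the former and $\kappa_i=1$ on the latter, and let $R_{ij}$ be given by \eqref{harmonic}. We study the optimal convergence factor
\begin{equation}\label{minmax}
\rho^*(\lambda)=\inf\{\rho(p):p\text{ admissible}\}.
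\end{equation}
Constants may now depend on the fixed data, but not on $\lambda$ or $p$.

A contact between two good conductors is \emph{strong} and has $1/R=\lambda/(2\ell)$. The other contacts are \emph{weak}. On them $1/R$ lies in $[1/(2\ell),1/\ell]$ and converges as $\lambda\to\infty$. A \emph{cluster} is a connected component of the graph of good conductors and strong contacts. It is \emph{floating} if it contains no anchored grain.

Let $\chi_1,\dots,\chi_k$ be the indicator functions of the floating clusters, and mark one grain in each of these clusters. Every $v\in V$ has a unique representation
\begin{equation}\label{split}
v=\sum_lx_l\chi_l+y+\lambda^{-1/2}w,
\end{equation}
where $y$ is supported on the poor conductors, and $w$ is supported on the good conductors and has mean zero on the marked grains. We measure $(x,y,w)$ in the Euclidean and $H^1$ norms, which do not depend on $\lambda$.

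\begin{lemma}[Obstruction by an odd cycle]\label{lem:odd}
If some floating cluster contains a cycle of odd length, then $\rho(p)\ge1-C\lambda^{-1/2}$ for all $\lambda\ge1$ and all admissible $p$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of contrasts and coefficients for which $\delta:=1-\rho(p)\in(0,1]$ satisfies $\delta\sqrt\lambda\to\infty$. In particular $\lambda\to\infty$. By Lemma \ref{lem:pencil}, $\delta\le\gamma\le2$ almost everywhere. We will find an eigenvalue at distance $O(\lambda^{-1/2})$ from $1$, which is a contradiction.

Write $z=1+s$, and define on each contact
\[
t_j=\frac{\theta_j}{\theta_1+\theta_2},\qquad\alpha=t_1-t_2\in[-1,1],\qquad c=\frac{\theta_1\theta_2}\gamma\ge0,\qquad g=\frac{\gamma}{\gamma+s(2+s)} .
\]
Since $\theta_j/\gamma=(1+c)t_j$, formula \eqref{pencil} becomes
\begin{equation}\label{pencil2}
Y_z(v,v)=a(v,v)+\int_\Gamma\frac gR\Big([v]^2+s(2+s)(1+c)(t_1v_1^2+t_2v_2^2)-2sv_1v_2\Big).
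\end{equation}

\emph{Step 1: a bound for the term containing $c$.} For real $z\in(1-\delta,1]$, the form $Y_z$ on real functions is a compact perturbation of a fixed coercive form. It depends continuously on $z$ and has no kernel. Since $Y_1=E$ is positive, all these forms are positive. At $s=-\delta/4$ we have $1\le g\le2$ and $s(2+s)\le-\delta/4$. Hence
\begin{equation}\label{cap}
K(v):=\int_\Gamma\frac cR\big(t_1|v_1|^2+t_2|v_2|^2\big)\le\frac{20}\delta\big(a(v,\bar v)+b(v,\bar v)\big),
\end{equation}
first for real and then for complex $v$.

\emph{Step 2: expansion near $z=1$.} Put $K_l=K(\chi_l)$ and
\[
s_0=\frac1{\max\{\sqrt\lambda,K_1,\dots,K_k\}},\qquad s=s_0\zeta,\qquad\tau=s\sqrt\lambda,
\]
where $\zeta$ ranges over a fixed bounded subset of $\mathbb C$. Then $\tau$ and $sK_l$ are bounded, $s/\delta\to0$, and $g\to1$ uniformly. We claim that, uniformly for bounded $(x,y,w)$ in \eqref{split},
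\begin{equation}\label{expansion}
\begin{aligned}
Y_z(v,v)={}&E_\infty(x,y)+2s\sum_lK_lx_l^2\\
&+\int\nabla w\cdot\nabla w+\frac1{2\ell}\int_{\rm strong}\big([w]^2+2\tau x\alpha[w]+\tau^2x^2\big)+o(1).
\end{aligned}
\end{equation}
In the last integral, $x$ stands for $x_l$ on the $l$th floating cluster and for $0$ on the other clusters. The form $E_\infty(x,y)$ is the limit of $E(\sum_lx_l\chi_l+y)$ as $\lambda\to\infty$. It is coercive on real functions, because it dominates the same expression at $\lambda=1$.

We verify \eqref{expansion} term by term. By \eqref{cap}, $|s|K(y+\lambda^{-1/2}w)=O(|s|/\delta)\to0$. By the Cauchy--Schwarz inequality, the part of \eqref{pencil2} containing $c$ therefore equals $2s\sum_lK_lx_l^2+o(1)$. Of the remaining terms, the poor conductors and the weak contacts contribute $E_\infty(x,y)+o(1)$. The gradient terms on the good conductors give $\int\nabla w\cdot\nabla w$. On a strong contact $v_j=x+\lambda^{-1/2}w_j$, and $2(t_1w_1+t_2w_2)-w_1-w_2=\alpha[w]$. Hence
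\begin{multline*}
\lambda\Big([v]^2+s(2+s)(t_1v_1^2+t_2v_2^2)-2sv_1v_2\Big)\\
=[w]^2+2\tau x\alpha[w]+\tau^2x^2+O(|s|)\big(|x|^2+|w_1|^2+|w_2|^2\big).
\end{multline*}
This proves \eqref{expansion}. By polarization, the error tends to zero in operator norm.

\emph{Step 3: reduction to a matrix polynomial.} In the main part of \eqref{expansion}, the $(y,w)$ block is fixed and invertible, and the other blocks are bounded. Eliminating $(y,w)$ from $Y_z$ therefore gives a $k\times k$ Schur complement, holomorphic in $\zeta$, of the form
\[
F(\zeta)=F_0+2\zeta\operatorname{diag}(s_0K_l)+\zeta^2\operatorname{diag}(\lambda s_0^2m_l)+o(1).
\]
Here $F_0$ is the positive definite Schur complement of $E_\infty$, and
\[
m_l=\min_w\Big\{\int|\nabla w|^2+\frac1{2\ell}\int\big([w]^2+2\alpha[w]+1\big)\Big\},
\]
where $w$ is real and the integrals run over the grains and the strong contacts of the $l$th cluster. The numbers $m_l$ are bounded above, as $w=0$ shows. Since $|\alpha|\le1$,
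\[
m_l\ge m_l^*:=\inf_w\Big\{\int|\nabla w|^2+\frac1{2\ell}\int\big(|[w]|-1\big)^2\Big\}\ge0 .
\]
The number $m_l^*$ is independent of $\lambda$ and $p$. The infimum is attained, because a minimizing sequence with mean zero on the marked grain is bounded in $H^1$ and traces are compact. If $m_l^*=0$, there is a function, constant on each grain of the cluster, whose jumps all equal $\pm1$. Such jumps cannot add up to zero around an odd cycle. So $m_l^*>0$ for at least one $l$.

\emph{Step 4: existence of an eigenvalue.} Along a subsequence, $F(\zeta)$ converges locally uniformly in $\mathbb C$ to $F_0+2\zeta F_1+\zeta^2F_2$, where $F_1$ and $F_2$ are diagonal and nonnegative. We may assume that the same term always attains the maximum in the definition of $s_0$. If it is some $K_l$, then $F_1\ne0$. If it is $\sqrt\lambda$, then $F_2\ne0$ by Step 3. In both cases the determinant of the limit tends to $+\infty$ as $\zeta\to+\infty$. It is therefore a nonconstant polynomial and has a complex root. By Hurwitz's theorem, $\det F$ eventually has a zero $\zeta$ in a fixed bounded set. By Lemma \ref{lem:pencil}, $1+s_0\zeta=1+o(\delta)$ is then an eigenvalue, contrary to $\rho(p)=1-\delta$.
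\end{proof}

If a cluster is bipartite, the graph distance from one of its grains does have jumps $\pm1$. The next proof builds the Robin parameters from this function.

\begin{lemma}[Bipartite clusters]\label{lem:even}
If every floating cluster is bipartite, then $\limsup_{\lambda\to\infty}\rho^*(\lambda)<1$.
\end{lemma}

\begin{proof}
Build a spanning tree of the merged contact graph by inserting strong contacts first. It contains a spanning tree of each floating cluster. It also connects the floating grains of the other clusters to the ground by strong contacts. In each floating cluster, mark the grain nearest to the ground in the tree, and let $n_i$ be the graph distance from it within the cluster. Replace the part of the tree inside the cluster by a shortest-path tree from the marked grain.

Because the cluster is bipartite, $n_i$ changes by exactly one across each of its contacts. Take the grain with the larger $n_i$ as the head. On the remaining tree contacts take the child as the head, and orient all other contacts arbitrarily. Use the coefficient $0$ at the tails. At the heads use $\vartheta/R$ on tree contacts and $\vartheta^2/R$ elsewhere, where $\vartheta\in(0,1)$ will be fixed below. These coefficients are admissible, and $\rho_0\le(1-\vartheta^2)^{1/2}$.

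Put $\xi=1/z$. A contact with the coefficient $t/R$ at its head contributes to \eqref{pencil} the integrand
\[
\frac{g_t(\xi)}R\,(v_{\rm head}-\xi v_{\rm tail})^2,\qquad\frac1{g_t(\xi)}=1+\Big(\frac1t-1\Big)(1-\xi^2).
\]
In \eqref{split}, replace $\chi_l$ by the function equal to $\xi^{n_i}$ on each grain $i$ of the $l$th cluster. The representation remains unique, and the new $\chi_l$ satisfies $v_{\rm head}=\xi v_{\rm tail}$ on all strong contacts. Therefore, as $\lambda\to\infty$, the form $Y_{1/\xi}$ converges in norm to the direct sum of two forms, uniformly on compact subsets of $|\xi|<(1-\vartheta^2)^{-1/2}$. The first acts on $w$ and involves the strong contacts. The second acts on $(x,y)$ and involves the weak contacts. Each has the structure
\begin{equation}\label{block}
A_\xi(u,u)=a_0(u,u)+g_\vartheta(\xi)\langle D_1(\xi)u,D_1(\xi)u\rangle+g_{\vartheta^2}(\xi)\langle D_2(\xi)u,D_2(\xi)u\rangle .
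\end{equation}
Here $a_0$ is the gradient term, which is coercive on a complement of its finite-dimensional kernel $U_0$. The operators $D_1$ and $D_2$ give the weighted differences $v_{\rm head}-\xi v_{\rm tail}$ on the tree contacts and on the other contacts. They are polynomials in $\xi$ with real coefficients.

For the first form, $U_0$ has one coordinate for each unmarked floating good conductor. For the second, it has one for each floating cluster and each floating poor conductor. In both cases the coordinates correspond to the heads of the tree contacts involved. Ordered along the tree, $D_1(\xi)|_{U_0}$ is thus a square triangular matrix with a fixed positive diagonal, and it is invertible for every $\xi$.

We show that, for small $\vartheta$, the form \eqref{block} is invertible whenever $|\xi|\le1$. For such $\xi$ we have $\operatorname{Re}(1-\xi^2)\ge0$. So $|g_{\vartheta^2}|\le|g_\vartheta|\le1$, and the numbers $1,g_\vartheta,g_{\vartheta^2}$ lie in a common quadrant. Let $\xi_0=\pm1$. The operators $D_j(\xi_0)$ are real, and $a_0+\|D_1(\xi_0)\cdot\|^2$ is coercive. Hence
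\begin{align*}
|A_\xi(u,\bar u)|&\ge\frac1{\sqrt2}\big(a_0(u,\bar u)+|g_\vartheta|\,\|D_1(\xi_0)u\|^2\big)-C|g_\vartheta|\,|\xi-\xi_0|\,\|u\|^2\\
&\ge|g_\vartheta|\big(c_0-C|\xi-\xi_0|\big)\|u\|^2 ,
\end{align*}
with $c_0>0$ and $C$ independent of $\vartheta$. This gives invertibility on the part of the unit disc within fixed neighborhoods of $\pm1$.

On the rest of the disc, $g_\vartheta/\vartheta\to(1-\xi^2)^{-1}$ and $g_{\vartheta^2}/\vartheta\to0$ uniformly as $\vartheta\to0$. Write $u=\vartheta^{-1/2}u_0+u_1$, with $u_0\in U_0$ and $u_1$ in a fixed complement. Then \eqref{block} converges uniformly to
\[
a_0(u_1,u_1)+(1-\xi^2)^{-1}\langle D_1(\xi)u_0,D_1(\xi)u_0\rangle,
\]
which is invertible. By compactness, \eqref{block} is invertible there for all small $\vartheta$.

Fix such a $\vartheta$. Both limit forms remain invertible on a closed disc $|\xi|\le1+\eta$ with $1<1+\eta<(1-\vartheta^2)^{-1/2}$. The same is then true of $Y_{1/\xi}$ for all large $\lambda$. Lemma \ref{lem:pencil} gives $\rho(p)\le1/(1+\eta)$.
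\end{proof}

These lemmas determine the order of $1-\rho^*(\lambda)$ in \eqref{minmax} for every geometry.

\begin{theorem}[Optimal convergence factor of the parallel OSM]\label{thm:parallel}
Consider a fixed two-phase composite with the contact law \eqref{harmonic}.
\begin{enumerate}
\item[(i)] If every floating cluster is bipartite, then $\sup_{\lambda\ge1}\rho^*(\lambda)<1$.
\item[(ii)] Otherwise there are constants $C_1,C_2>0$ such that
\[
C_1\lambda^{-1/2}\le1-\rho^*(\lambda)\le C_2\lambda^{-1/2}\qquad\text{for all }\lambda\ge1,
\]
and this order is attained by the standard Robin condition of Lemma \ref{lem:young}.
\end{enumerate}
\end{theorem}

\begin{proof}
For real $v$ we have $b(v)+a(v)/2-|b_\times(v)|\ge E(|v|)/2$. The form $E$ increases with $\lambda$ and is coercive at $\lambda=1$, while $b(v)+a(v)/2\le C\lambda\sum_i\|v_i\|_{H^1(\Omega_i)}^2$. So Lemma \ref{lem:young} applies with $\mu=1-c_0/\lambda$ for some $c_0\in(0,1)$. This gives $1-\rho^*(\lambda)\ge C_1\lambda^{-1/2}$ in both cases. Part (i) now follows from Lemma \ref{lem:even}, and part (ii) from Lemma \ref{lem:odd}.
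\end{proof}

\begin{remark}[A fractured inclusion]
Let a highly conducting disc, broken into $n\ge2$ equal sectors, lie in the interior of an anchored, poorly conducting matrix. For even $n$, the parallel OSM can be made independent of the contrast. For odd $n$, every choice of Robin coefficients needs at least order $\sqrt\lambda$ iterations per digit asymptotically. By Corollary \ref{cor:robust}, the double sweep is independent of the contrast in both cases. With two subdomains, parallel and alternating iterations are equivalent. With four, their optimal rates can already differ by an unbounded factor.
\end{remark}

\begin{remark}[The scaled Robin condition]
For a fixed frequency $k_0>0$, the scaled Robin condition of \cite{ZZWX} is $p_{ij}=(R_{ij}+1/(\kappa_jk_0))^{-1}$. On strong contacts, the quantity $c$ in \eqref{pencil2} is then a positive constant independent of $\lambda$. Suppose that the $l$th floating cluster has at least two grains and that $\delta=1-\rho(p)>0$. Take $s=-\min\{\delta/4,c/2\}$. Step 1 of Lemma \ref{lem:odd} gives $0\le Y_{1+s}(\chi_l,\chi_l)\le C-c_0\lambda|s|$ for some $c_0>0$. Thus $\rho(p)\ge1-O(1/\lambda)$. Under the law \eqref{harmonic}, contrast therefore slows this parallel method as soon as a floating cluster contains a contact.
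\end{remark}

\section{Conclusion}
When the contact resistances satisfy \eqref{assume}, Robin transmission conditions alone can make the convergence of a Schwarz method independent of the contrast, in any composite of Lipschitz grains. It suffices to take the parameters and the order of the updates from a suitable spanning tree of the contact network. For two-phase composites with the harmonic-mean law, the stationary parallel method can do the same exactly when no floating cluster contains an odd cycle. Otherwise its optimal iteration count grows like the square root of the contrast.

The bounds for the double sweep depend on $H/\ell$ and, in general, on the number of contacts, so they do not replace a coarse space when scalability is the aim. The lower bound concerns the stationary iteration with Robin coefficients, and it does not cover Krylov acceleration or nonlocal transmission operators. The constants in \eqref{param} were chosen to keep the proof short and have not been tuned numerically. Reaction terms and temperature-dependent conductivities remain to be treated.

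\end{document}
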